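# OPTIMAL BUDGETS FOR COST-AWARE AND SCALE-FREE BEST ARM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ivkin et al. (2021) analyze cost-aware Sequential Halving through the last times at which the best arm is overtaken. They deduce that $O(H_1\log n\log(1/\delta))$ samples identify the best of $n$ sub-Gaussian arms. We strengthen both results and prove matching lower bounds. In the adversarial problem we replace last crossing times by the smaller numbers of inversions, and find the optimal overhead exactly for every cost vector. In the stochastic problem we assume only a finite, unknown variance, and show that the minimax budget is $(1+o(1))H_1\ln n\ln(1/\delta)$ as $n\to\infty$ and $\delta\to0$. Under any higher moment bound, still unknown, $O(H_1(\ln\ln n+\ln(1/\delta)))$ samples suffice.

## 1 INTRODUCTION

Multi-fidelity hyperparameter optimization trains many configurations (configs) briefly and continues only the promising ones. A unit of training can cost far more for one config than for another. Ivkin et al. (2021) model this as adversarial best arm identification with costs $c_i$. Their algorithm, CASH, is measured against $M=\sum_i c_im_i$, where $m_i$ is the fidelity from which config $i$ stays below the best config. Under two side conditions it succeeds with budget $2\eta\log_\eta(R)M\ge 2e\ln(R)M$, where $R$ is the maximum resource and $\eta>1$ is a parameter. Their lower bound is $M$. From this analysis they obtain their main theorem (Theorem 3.2 there): for unit costs and sub-Gaussian rewards, a budget of $O(H_1\log n\log(1/\delta))$ gives error at most $\delta$. Here $H_1$ is the sum of the inverse squared gaps.

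This paper settles the logarithmic factor in the adversarial problem, and in the stochastic problem with unknown variance. Section 2 uses a benchmark $V\le M$ that counts inversions, so a late spike in a learning curve is charged only once. The optimal overhead over $V$ is an explicit function of the costs, and with a maximum resource the factor $2e\ln R$ drops to $3+\ln R$. Section 3 contains our main theorem. Like CASH, its algorithm is scale-free, meaning that it is not told the noise level. The theorem gives the stochastic bound with leading constant 1 under finite variance alone, and no scale-free algorithm has a smaller constant, even if it knows $H_1$ and $\delta$. Section 4 shows that the factor $\ln n$ is specific to the second moment. For sub-Gaussian rewards in particular, it becomes an additive $\ln\ln n$.

## 2 COST-AWARE INVERSION COUNTING

There are $n\ge2$ configs. The $t$-th query to config $i$ costs $c_i>0$ and returns $x_i(t)$. The sequences are fixed in advance and converge to values $\mu_i$ with a unique maximizer $*$. If $R<\infty$, then $x_i(t)=\mu_i$ for $t\ge R$. For $i\ne *$, let $m_i$ be the least $m\ge1$ such that $x_i(t)<x_*(t)$ for all $t\ge m$. Put $m_*=\max_{i\ne *}m_i$ and $C=\sum_ic_i$.

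**Definition 2.1.** *For $i\neq *$ let $N_i=|\{t:x_i(t)\ge x_*(t)\}|$, and let $N_*=\max_{i\ne *}N_i$. With the costs sorted as $c_{(1)}\le\dots\le c_{(n)}$, define*
$$V=\sum_ic_iN_i,\qquad \rho=1+\sum_{k=3}^n\frac{c_{(k)}}{c_{(1)}+\dots+c_{(k)}}.$$

Since $N_i\le m_i-1$, we have $V\le M-C$. Also $\rho\le\min\{n-1,\,1+\ln(C/(c_{(1)}+c_{(2)}))\}$.

Algorithm 1 scores each config by the amount of $V$ that would already have accumulated if that config were the best. It needs the costs only after the first round, which reveals them.

> **Algorithm 1: Cost-Aware Inversion Counting**
>
> **Input:** budget $B\ge C$, maximum resource $R$.
>
> Set $h=\max\{\frac{B-C}{\rho+1},\frac{B-2C}{3+\ln R}\}$, $A=[n]$, and all $N_{ji}=0$. For $t=1,2,\dots$:
> 1. Query every config in $A$. If $t=R$, return the one with the largest value.
> 2. For all distinct $i,j\in A$ with $x_j(t)\ge x_i(t)$, add 1 to $N_{ji}$.
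> 3. Remove every $i$ whose score $\sum_jc_jN_{ji}+c_i\max_jN_{ji}$ exceeds $h$.
> 4. If $|A|\le1$, return its element, or any config if $A$ is empty.

The lower bound comes first.

**Observation 2.2.** *Let $R=\infty$ and $h>0$, and consider a possibly randomized algorithm with budget $B$.*

*(a) If its error is at most $\delta$ whenever $M\le C+h$, then $B\ge((1-\delta)\rho-\delta)h$.*

*(b) If its error is at most $\delta$ whenever $V\le h$, then $B\ge((1-\delta)(\rho+1)-2\delta)h-C$.*

*Proof.* Sort the costs increasingly, and let $C_k=c_1+\dots+c_k$ and $d_k=\lfloor h/C_k\rfloor$. Put $d=0$ for (a) and $d=d_2$ for (b). Let $t_1=t_2=d+d_2$, and $t_k=d_k$ for $k\ge3$.

The base instance has $x_i(t)=-i$, except that configs 1 and 2 exchange values for $t\le d$. For $k\ge2$, instance $I_k$ changes $x_k(t)$ to $0$ for $t>t_k$. Instance $I_1$ changes $x_1(t)$ to $-5/2$ for $t>t_1$. The best config of $I_k$ is $k'=\max(k,2)$, and there $V=C_{k'}d_{k'}\le h$. The base instance has $V=C_2d\le h$. When $d=0$, all these instances have $M=C+V$.

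On the base instance, let $T_k$ count the queries to $k$ and let $\beta_k$ be the probability of returning $k$. Then $\sum_{k\ge2}\beta_k\le\delta$. The run on $I_k$ is identical unless $T_k>t_k$, so $\mathbb P[T_k>t_k]\ge1-\delta-\beta_{k'}$. Both claims now follow from
$$B\ge\sum_kc_k(t_k+1)\,\mathbb P[T_k>t_k].$$
Indeed, $t_k+1\ge h/C_k$ for $k\ge3$, while $C_2(t_2+1)$ is at least $h$ in (a) and at least $2h-C$ in (b). □

The upper bound rests on two lemmas, proved in Appendix B. Suppose Algorithm 1 queries config $i$ exactly $\tau_i+1$ times. Relabel so that $\tau_1\ge\dots\ge\tau_n$, and let $C_k=c_1+\dots+c_k$ in this order.

**Lemma 2.3.** *We have $\sum_ic_i\tau_i\le h(2+\sum_{k\ge3}c_k/C_k)$. If $R<\infty$, then also $\sum_ic_i\tau_i\le C+(3+\ln R)h$.*

**Lemma 2.4.** *For every ordering of the costs, $1+\sum_{k\ge3}c_k/C_k\le\rho$.*

**Theorem 2.5.** *Algorithm 1 spends at most $B$. It returns the best config whenever*
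$$B\ge\min\{C+(\rho+1)V,\ \ 2C+(3+\ln R)V\}.$$
*For $R=\infty$ and every cost vector, the least budget that guarantees success on all instances with $V\le h$ is within $C$ of $(\rho+1)h$.*

*Proof.* The cost is $C+\sum_ic_i\tau_i$, which is at most $B$ by the lemmas. The condition on $B$ says that the algorithm's threshold is at least $V$. The score of $*$ never exceeds $V$, so $*$ is never removed and is therefore returned. The last claim follows by adding Observation 2.2(b) with $\delta=0$. □

In particular, $B\ge\min\{\rho+1,3+\ln R\}M$ suffices, with no side conditions. CASH has no guarantee in terms of $V$. To see this, take unit costs and constant curves, and let the best curve fall to last place only at the step where its first rung ends. Then $V=n$, but CASH fails however large $B$ is.

The coefficient of $\ln R$ is also optimal. Take $n=R$ unit costs and $h=R\lceil\ln R\rceil$. The instances $I_k$ of Observation 2.2(a) with $k>\lceil\ln R\rceil$ settle by time $R$ and have $M\le h(1+1/\ln R)$. The same proof with $\delta=0$ gives $B\ge h(\ln R-\ln\ln R-O(1))$.

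## 3 STOCHASTIC MAB BEST ARM IDENTIFICATION WITH UNKNOWN SCALE

In the stochastic multi-armed bandit (MAB), each query to arm $i$ returns an independent copy of a reward $X_i$. The means are $\mu_1>\mu_2\ge\dots\ge\mu_n$, in an order unknown to the algorithm. Let $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, and $\Delta_1=\Delta_2$. For an unknown noise level $\sigma>0$, put
$$H_1=\sum_i\sigma^2/\Delta_i^2,\qquad H_2=\max_i i\sigma^2/\Delta_i^2,\qquad H=\max\{n,H_1\}.$$
Thus $H=H_1$ in the usual regime where the gaps are at most $\sigma$.

For sub-Gaussian rewards, Karnin et al. (2013) need a budget of order $H_2\log n\log(\log n/\delta)$, and Ivkin et al. need order $H_1\log n\log(1/\delta)$. Algorithm 1 already extends the second bound to costs and to arbitrarily dependent estimates.

**Corollary 3.1.** *Suppose that $\mathbb P[x_i(t)\ge x_1(t)]\le e^{-t\Delta_i^2/(4\sigma^2)}$ for all $t$ and $i\geq2$, as holds for empirical means of $\sigma$-sub-Gaussian rewards. Let $G=4\sigma^2\sum_{i\ge2}(c_i+c_1)/\Delta_i^2$, which is at most $8H_1$ for unit costs. Then Algorithm 1 with $R=\infty$ has error at most $\delta$ whenever $B\ge C+(\rho+1)G\ln(e/\delta)$.*

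*Proof.* Let $\gamma_i=\Delta_i^2/(4\sigma^2)$ and $y=\ln(1/\delta)$. Writing $N_i=\int_0^\infty\mathbf 1[x_i(\lceil t\rceil)\ge x_1(\lceil t\rceil)]\,dt$ gives $\mathbb E(N_i-y/\gamma_i)_+\le\delta/\gamma_i$. Since $V\le\sum_{i\ge2}(c_i+c_1)N_i$, we get $\mathbb E(V-yG)_+\le\delta G$. Hence $\mathbb P[V>(y+1)G]\le\delta$, and the argument of Theorem 2.5 applies. □

From here on the costs are 1, as in the main theorem of Ivkin et al. For the rest of this section we assume only that $\operatorname{Var}X_i\le\sigma^2$.

**Observation 3.2.** *Let $h>0$ and $\delta<1/2$. If an algorithm with budget $B$ has error at most $\delta$ on all such instances with $H_1\le h$, for all $\sigma$, then*
$$B\ge h\,\ln\frac n2\,\ln\frac{1-\delta}{\delta}.$$
*The algorithm may be randomized and may know $h$ and $\delta$.*

*Proof.* Fix $h'<h$ and a large $\Lambda$. In the base instance, arm $i$ always returns $-\Lambda^{2i}$. This instance is admissible for small $\sigma$.

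For $k\ge2$, instance $I_k$ adds $\Lambda^{2k+1}/\pi$ to each reward of arm $k$ with probability $\pi=k/(k+h')$. Arm $k$ becomes best, and its variance is $\sigma^2=\Lambda^{4k+2}h'/k$. Each arm $i<k$ has gap $(1+o(1))\Lambda^{2k+1}$, and each arm $i>k$ has gap at least $\Lambda^{2k+2}$. So $H_1\to h'$ as $\Lambda\to\infty$, and every $I_k$ is admissible for large $\Lambda$.

Let $E$ be the event that arm 1 is returned, let $T_k$ count the queries to arm $k$, and let $\mathbb E_0$ refer to the base instance. A run on $I_k$ that sees no jump is a run on the base instance. Using $1-\pi\ge e^{-k/h'}$ and Jensen's inequality,
$$\delta\ge\mathbb E_0[\mathbf 1_E(1-\pi)^{T_k}]\ge(1-\delta)\exp\!\big(-\tfrac k{h'}\mathbb E_0[T_k\mid E]\big).$$
Thus $\mathbb E_0[T_k\mid E]\ge\frac{h'}k\ln\frac{1-\delta}\delta$. Sum over $k\ge2$ and let $h'\to h$. □

To match this bound, an arm that leaves when $k$ arms remain can receive only about $T=(H/k)\ln(1/\delta)$ samples. A Gaussian deviation bound $\exp(-Tx^2/(2\sigma^2))$ is too weak for this by a factor of 2 in the exponent. We instead cut the samples into blocks and use nearly the largest block mean. It falls $x$ below the true mean with probability at most roughly $\exp(-Tx^2/\sigma^2)$. Its upward bias can stall elimination, and then we pay for a much more accurate step. Each stall accounts for a definite part of $H_1$, so stalls are rare.

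We use two standard subroutines, both on fresh samples.

- $\mathrm{MoM}(t,s)$ is the median (the $\lceil s/2\rceil$-th smallest) of $s$ averages of $t$ samples each.
- $\mathrm{Leader}(A,t,s)$ is median elimination. In round $j=0,1,\dots$ it computes $\mathrm{MoM}(\lceil t(5/4)^j\rceil,(j+1)s)$ for each remaining arm and keeps the better half, rounded up, until one arm is left.

Algorithms 2 and 3 return an arbitrary arm if the budget runs out. We analyze the uncapped runs and show that they fit within $B$ on the success event.

> **Algorithm 2: Block-Quantile Elimination**
>
> **Input:** $B$, $\delta$, $\varepsilon$.
>
> Set $\ell=\ln n$, $L=\ln(1/\delta)+100/\varepsilon^2$ and $h=B/((1+30\varepsilon)L\ell)$.
>
> Set $u=\ell^{1/4}$, $s=\lceil uL\rceil$, $J=\lceil(1+25\varepsilon)L/\varepsilon\rceil$, $q=\lfloor\varepsilon^3J\rfloor$ and $A=[n]$.
>
> While $k=|A|\ge2$, run the following *rung*. It is *regular* if $u^2\le k\le n/u^2$. Other rungs go directly to step 5.
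> 1. Let $\lambda$ be $\mathrm{MoM}(\lceil4h/k\rceil,s)$ for the arm $\mathrm{Leader}(A,h/(u^2k),s)$.
> 2. Draw $s$ arms uniformly from $A$ with replacement, and average $\lceil2h/(\varepsilon^3k)\rceil$ fresh rewards for each draw. Let $\theta$ be the $\lceil4\varepsilon s\rceil$-th smallest average.
> 3. Each arm has a stored stream of rewards, used only in this step and kept between rungs. With $b=\lceil\varepsilon h/k\rceil$, extend each active stream to length $Jb$ and cut it into $J$ blocks of length $b$. Let $U_i$ be the $(q+1)$-th largest block mean of arm $i$.
> 4. Let $z=(1-\varepsilon)\theta+\varepsilon\lambda$. If at least $\lceil\varepsilon k\rceil$ active arms have $U_i\le z$, remove $\lceil\varepsilon k\rceil$ of them and end the rung.
> 5. *(Fallback.)* Compute $\mathrm{MoM}(\lceil64h/k\rceil,s)$ for each active arm, and remove the $\lceil\varepsilon k\rceil$ lowest.
>
> Return the remaining arm.

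Assume $h\ge H$, and write $D=\sigma\sqrt{k/h}$ in a rung of size $k$. Since $j\sigma^2/\Delta_j^2\le H_1$,
$$\Delta_j\ge\sigma\sqrt{j/h}.\tag{1}$$
For any rung sizes with $k_{r+1}\le(1-\varepsilon)k_r$ and $\varepsilon\le1/4$, we also have
$$\sum_r k_r\sigma^2/\Delta^2_{\lceil k_r/4\rceil}\le24h/\varepsilon.\tag{2}$$
To see this, bound term $r$ by $8\sum\sigma^2/\Delta_i^2$, summed over $k_r/8<i\le\lceil k_r/4\rceil$. An index $i$ is used only when $i\le k_r<8i$, hence at most $1+(\ln8)/\varepsilon\le3/\varepsilon$ times.

Algorithm 2 has at most $\ell/\varepsilon$ rungs, and their sizes are deterministic. Drawing the streams in advance therefore defines $U_i$ in each regular rung for every arm, active or not. In a regular rung, let $\nu_a$ be the $\lceil ak\rceil$-th smallest active mean, and put
$$g=\Delta_{\lceil(1-5\varepsilon)k\rceil},\qquad w=(1-5\varepsilon)D^2/g^2.$$
By (1) and (2),
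$$w\le1,\qquad D\le2g,\qquad\sum_{\text{regular rungs}}w\le24/\varepsilon.\tag{3}$$

The next two lemmas assume $h\ge H$, $\varepsilon\le1/100$ and $n$ large in terms of $\varepsilon$ alone. They are proved in Appendix C.

**Lemma 3.3.** *Except with probability $e^{-L}$, the following holds in every rung that starts with arm 1 active. The fallback does not remove arm 1, and if the rung is regular, then*
$$\mu_1-39uD\le\lambda\le\mu_1+D,\qquad\nu_{3\varepsilon}-\varepsilon D\le\theta\le\nu_{5\varepsilon}+\varepsilon D.$$

**Lemma 3.4.** *Except with probability $(1+24/\varepsilon)e^{-L}$, in every regular rung:*

*(a) $U_1>\mu_1-(1-5\varepsilon)g$;*

*(b) fewer than $\varepsilon k$ of the $n$ arms have both $\Delta_i\ge80uD$ and $U_i>\mu_i+\varepsilon\Delta_i/2$.*

**Theorem 3.5 (main theorem).** *For every $\varepsilon\in(0,1/100]$ there is an $n_0$ with the following property. For all $n\ge n_0$, all $\delta\in(0,1)$ and all rewards of variance at most $\sigma^2$, Algorithm 2 returns the best arm with probability at least $1-\delta$ whenever*
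$$B\ge(1+30\varepsilon)\,H\,\ln n\,\big(\ln(1/\delta)+100/\varepsilon^2\big).$$
*Consequently, for unknown $\sigma$, the minimax budget over instances with $H_1\le h$ is*
$$(1+o(1))\,h\ln n\,\ln(1/\delta)$$
*as $n\to\infty$ and $\delta\to0$, at any relative rate and uniformly in $h\ge n$.*

*Proof.* The condition on $B$ gives $h\ge H$ for the algorithm's value of $h$. We work on the events of both lemmas, which fail with total probability at most $(2+24/\varepsilon)e^{-L}\le\delta$.

*Arm 1 survives.* Consider a regular rung with arm 1 active. At least $\lceil(1-5\varepsilon)k\rceil\ge2$ active arms have mean at least $\nu_{5\varepsilon}$, so $\nu_{5\varepsilon}\le\mu_1-g$. By Lemma 3.3 and (3),
$$\mu_1-z\ge(1-\varepsilon)(g-\varepsilon D)-\varepsilon D\ge(1-5\varepsilon)g.$$
Lemma 3.4(a) gives $U_1>z$, so step 4 keeps arm 1. Fallbacks keep it too, and by induction it is returned.

*Fallbacks are rare.* Consider a regular rung with $g\ge80uD$. The $\lceil3\varepsilon k\rceil$ active arms of lowest mean satisfy $\mu_i\le\theta+\varepsilon D$ and $\Delta_i\ge g$. For each of them,
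$$z-\mu_i=(1-\varepsilon)(\theta-\mu_i)+\varepsilon(\lambda-\mu_i)\ge\varepsilon(\Delta_i-40uD)\ge\varepsilon\Delta_i/2.$$
By Lemma 3.4(b), more than $2\varepsilon k\ge\lceil\varepsilon k\rceil$ of them have $U_i\le z$, so no fallback occurs.

By (3), only $O_\varepsilon(u^2)$ regular rungs have $g<80uD$. Only $O_\varepsilon(\ln u)$ rungs are not regular.

*The budget suffices.* A fallback costs at most $65hs$, so all fallbacks together cost $O_\varepsilon(u^3hL)$. Leader uses $O(kts)$ samples when $t\ge1$, by summing over its rounds. Steps 1 and 2 therefore cost $O_\varepsilon(hs/u^2)$ per regular rung. In total, $O_\varepsilon(hL\ell^{3/4})$ fresh samples are used.

Charge each stored stream to the last regular rung in which its arm is active. The final regular rung is charged $kJb=O(hL)$. For large $n$, each other regular rung is charged
$$\lceil\varepsilon k\rceil J\lceil\varepsilon h/k\rceil\le(1+\varepsilon)^2\varepsilon^2Jh,$$
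because $k$ and $h/k$ are both at least $u^2$. There are at most $\ell/\varepsilon$ rungs, and $(1+\varepsilon)^2\varepsilon J\le(1+29\varepsilon)L$. The whole run therefore uses at most
$$(1+29\varepsilon)hL\ell+O_\varepsilon(hL\ell^{3/4})\le B$$
samples when $n\geq n_0$. The minimax statement follows from Observation 3.2, since $\varepsilon$ is arbitrary. □

Taking $\varepsilon=1/100$ also gives the order $\Theta(h\ln n\ln(1/\delta))$ for every $\delta\le1/3$ and large $n$. Unlike CASH and Algorithm 1, Algorithm 2 takes $\delta$ as input. Appendix C shows that this is unavoidable under finite variance.

## 4 SCALE-FREE ELIMINATION UNDER HIGHER MOMENTS

Observation 3.2 relies on rare jumps that carry all the variance. A higher moment bound limits such jumps, which lets the algorithm estimate the noise well enough to end most rungs early. In this section $\mathbb E|X_i-\mu_i|^p\le\sigma^p$ for a known $p\in(2,4]$ and an unknown $\sigma$, and $H$ is defined with this $\sigma$. Rewards that are $\sigma_0$-sub-Gaussian qualify with $p=4$ and $\sigma=2\sigma_0$.

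A *$t$-interval* for an arm is $[\hat\mu-2\sqrt{\hat v/t},\ \hat\mu+2\sqrt{\hat v/t}]$. Here $\hat\mu$ is $\mathrm{MoM}(t,s)$ of its rewards, and $\hat v$ is $\mathrm{MoM}(t,s)$ of the values $(X-X')^2/2$ from fresh pairs of rewards.

> **Algorithm 3: Scale-Free Doubling Elimination**
>
> **Input:** $B$, $\delta$, $p$.
>
> Set $\ell=\ln n$, $s=\lceil8\ln(2000\ell^2/\delta)\rceil$, $\alpha=p/(2p-2)$, $A=[n]$ and $h=B/(K'_ps)$, where $K'_p$ is a sufficiently large constant.
>
> While $k=|A|\ge2$, start a rung with $t=t_0=\lceil\max\{h/(k\ell),(10^4h/k)^\alpha\}\rceil$ and repeat this *trial*:
> 1. Compute a $t$-interval for each active arm. Let $\theta$ be the $\lceil k/2\rceil$-th smallest lower endpoint.
> 2. Let $\lambda$ be the lower endpoint of a new $t$-interval for $\mathrm{Leader}(A,t,s)$.
> 3. If at least $\lceil k/4\rceil$ intervals from step 1 have upper endpoint at most $z=(\theta+\lambda)/2$, remove $\lceil k/4\rceil$ of their arms and end the rung. Otherwise double $t$.
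>
> Return the remaining arm.

**Theorem 4.1.** *For each $p\in(2,4]$ there is a constant $K_p$ such that, for $n\ge3$ and $\delta\le1/2$, Algorithm 3 has error at most $\delta$ whenever*
$$B\ge K_p\,H\,\big(\ln\ln n+\ln(1/\delta)\big).$$

The proof is in Appendix C. Since $H_1=O(H_2\log n)$, for $H=H_1$ this budget is never of larger order than those of Karnin et al. and Ivkin et al. With equal gaps and $\delta\le1/\ln n$, it is smaller than both by a factor of order $\ln n$.

## 5 CONCLUSION

The adversarial problem has optimal overhead $\rho+1$ over the weighted number of inversions, for every cost vector. With unknown noise scale and finite variance, the stochastic problem has minimax budget $(1+o(1))H\ln n\ln(1/\delta)$, and any higher moment removes the factor $\ln n$. The threshold $n_0$ in Theorem 3.5 is very large, so Algorithm 2 establishes the constant but is not a practical proposal. We do not prove that the $\ln\ln n$ term in Theorem 4.1 is necessary, and we leave sharp stochastic bounds with unequal costs open.

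# APPENDIX

## A RELATED WORK

**Non-stochastic and cost-aware identification.** The non-stochastic model is due to Jamieson & Talwalkar (2015). Its cost-aware version, and the route from a pathwise bound to a stochastic one, are due to Ivkin et al. (2021). Stochastic problems with costs are studied by Li & Cheung (2024) at fixed budget and by Kanarios et al. (2024) at fixed confidence. Discarding a candidate after too many losses is classical in maximum finding with lies (Ravikumar et al., 1987). Hjort & Fenstad (1992) compare the last time an estimator errs with the number of times it errs. Our additions are the cost-weighted score and its exact analysis.

**The logarithmic factor.** The allocation proportional to $1/k$ comes from Successive Rejects (Audibert et al., 2010). Our lower bounds raise one arm at a time, as in Carpentier & Locatelli (2016). Their factor $\log n$ is a large-budget price for not knowing the complexity. In Observation 3.2 the complexity is known, $\delta$ may be constant, and the price is paid for not knowing $\sigma$.

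For *known* $\sigma$, Chen & Li (2015) already obtain a $\log\log n$ overhead at fixed confidence, with an additive term depending on the smallest gap. Aronow et al. (2026) and Yao et al. (2026) refine this overhead to the gap entropy. Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed budget. We do not improve these instance-wise results. The contribution of Theorem 4.1 is to reach the $\log\log n$ rate without knowing $\sigma$, from any moment above the second.

**Heavy tails and unknown scale.** Median-of-means is a standard bandit tool (Bubeck et al., 2013). The new content of Section 3 is the sharp constant and the lower bound. Lattimore (2017) estimates variances robustly to obtain scale-free regret under a known kurtosis bound, which we do not assume. Rare-jump constructions, and limits on confidence-independent or distribution-oblivious procedures, appear in Devroye et al. (2016) and Kagrecha et al. (2020). The Leader routine is from Even-Dar et al. (2006). Eliminating against a reference arm follows Karnin et al. (2013), and testing a random sample of the active arms follows Chen & Li (2015).

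## B PROOFS FOR THE NON-STOCHASTIC SETTING

**Proof of Lemma 2.3.** Every completed round raises the score of some active config by at least $\min_ic_i$, so the algorithm terminates. The last round queries at least two configs, so $\tau_1=\tau_2$.

For $j\ne i$, let $\tilde N_{ji}$ count the times $t\le\min(\tau_i,\tau_j)$ with $x_j(t)\ge x_i(t)$. Config $i$ survived its first $\tau_i$ rounds, so
$$\sum_{j\ne i}c_j\tilde N_{ji}+c_i\max_{j\ne i}\tilde N_{ji}\le h.\tag{4}$$
Moreover, $\tilde N_{ji}+\tilde N_{ij}\ge\tau_i$ for $j<i$.

Fix $b\in[n]$. For $i>b$, bound the maximum in (4) below by the average $\sum_{j<i}c_j\tilde N_{ji}/C_{i-1}$, and multiply by $c_i/C_i$. Since $C_i\le C_{j-1}$ for $j>i$,
$$\sum_{j<i}\frac{c_ic_j}{C_{i-1}}\tilde N_{ji}+\sum_{j>i}\frac{c_ic_j}{C_{j-1}}\tilde N_{ji}\le h\frac{c_i}{C_i}.$$
For $i\le b$, put $y_i=\sum_{j>b}c_j\tilde N_{ji}\le h$. Then
$$\sum_{j>b}\frac{c_ic_j}{C_{j-1}}\tilde N_{ji}\le\frac{c_i}{C_b}y_i.$$
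Add these $n$ inequalities. Each pair $j<i$ with $i>b$ contributes $\frac{c_ic_j}{C_{i-1}}(\tilde N_{ji}+\tilde N_{ij})$ to the left side. Summing over $j<i$ gives
$$\sum_{i>b}c_i\tau_i\le h\sum_{i>b}\frac{c_i}{C_i}+\sum_{i\le b}\frac{c_i}{C_b}y_i.\tag{5}$$

For the first claim take $b=2$. By (4), $y_1+C_2\tilde N_{21}\le h$ and $y_2+C_2\tilde N_{12}\le h$. Hence $y_1+y_2+c_1\tau_1+c_2\tau_2\le2h$, and (5) gives the claim.

For the second claim, let $b$ be the first index with $C_b\ge C/R$. Since $\tau_i<R$, we have $\sum_{i<b}c_i\tau_i\le C$. Choose $j\ne b$ with $\tau_j\ge\tau_b$. Applying (4) to $b$ and $j$ gives $c_b\tau_b\le c_b\tilde N_{jb}+c_b\tilde N_{bj}\le2h$. The right side of (5) is at most $h\ln(C/C_b)+h\le h(1+\ln R)$. The three bounds sum to $C+(3+\ln R)h$. □

**Proof of Lemma 2.4.** Consider adjacent costs $x\le y$, preceded by total cost $P$. At positions 1 and 2 their order is irrelevant. At positions 2 and 3, the term $c_3/C_3$ is largest with $y$ last. At later positions, placing $x$ first instead of $y$ changes the sum by
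$$\frac{xy}{P+x+y}\Big(\frac1{P+x}-\frac1{P+y}\Big)\ge0.$$
So the increasing order maximizes the sum. □

## C PROOFS FOR THE STOCHASTIC SETTING

**The subroutines.** If each block average misses an interval with probability at most $1/4$, Hoeffding's inequality shows that the median misses it with probability at most $e^{-s/8}$. For an arm with mean $\mu$ and variance $v$, Chebyshev's inequality then gives
$$\mathbb P\big[|\mathrm{MoM}(t,s)-\mu|>2\sqrt{v/t}\big]\le e^{-s/8}.\tag{6}$$

In round $j$ of Leader, call an estimate accurate if its error is at most $x_j=2\sigma/\sqrt{t(5/4)^j}$. By (6) and Markov's inequality, except with probability $3e^{-(j+1)s/8}$, the best remaining arm is accurate and fewer than half of the arms are inaccurate. Some kept arm is then accurate, so the best remaining mean drops by at most $2x_j$. Summing over $j$ gives, for $s\ge6$,
$$\mathbb P\Big[\mu_{\mathrm{Leader}(A,t,s)}<\max_{i\in A}\mu_i-38\sigma/\sqrt t\Big]\le6e^{-s/8}.\tag{7}$$

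**Proof of Lemma 3.3.** Each step considered here uses fresh samples, so we may condition on the past. By (6) and (7), the bounds on $\lambda$ fail with probability at most $7e^{-s/8}$.

Each average in step 2 is within $\varepsilon D$ of its arm's mean except with probability $\varepsilon/2$. It is therefore below $\nu_{3\varepsilon}-\varepsilon D$ with probability at most $3.5\varepsilon$, and at most $\nu_{5\varepsilon}+\varepsilon D$ with probability at least $4.5\varepsilon$. The $s$ averages are independent. By Hoeffding's inequality, the bounds on $\theta$ fail with probability at most $2e^{-\varepsilon^2s/2}$.

If the fallback removes arm 1, then at least $k-\lceil\varepsilon k\rceil\ge k/2$ other arms have estimates at least as large. By (1), at most $k/4$ arms have $\Delta_i\le D/2$. So either arm 1, or at least $k/4$ other arms, have estimation error above $D/4$. By (6) and Markov's inequality, this has probability at most $5e^{-s/8}$.

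Over all rungs, the failure probability is at most $(14\ell/\varepsilon)e^{-\varepsilon^2uL/2}$. Since $u=\ell^{1/4}$, this is at most $e^{-L}$ for large $n$, uniformly in $L\ge1$. □

**Proof of Lemma 3.4.** (a) Let $a=\varepsilon(1-5\varepsilon)^3$. A block mean has variance at most $\sigma^2/b\le D^2/\varepsilon$. Cantelli's inequality states that $\mathbb P[Y\le\mathbb EY-x]\le\operatorname{Var}Y/(\operatorname{Var}Y+x^2)$ for $x>0$. So a block mean of arm 1 is at most $\mu_1-(1-5\varepsilon)g$ with probability at most $(1+a/w)^{-1}$.

If (a) fails in a rung, at least $J-q$ of the independent blocks are this low. The probability of that is at most
$$\binom Jq(1+a/w)^{-(J-q)}\le w\binom Jq(1+a)^{-(J-q)}.$$
The last step uses $w\le1$, $(J-q)a/(1+a)\ge1$ and Bernoulli's inequality:
$$\Big(\frac{1+a/w}{1+a}\Big)^{J-q}\ge1+\frac{(J-q)a}{1+a}\Big(\frac1w-1\Big)\ge\frac1w.$$
For $\varepsilon\le1/100$,
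$$\binom Jq\le(e/\varepsilon^3)^{\varepsilon^3J}\le e^{\varepsilon^2J},\qquad(J-q)\ln(1+a)\ge\varepsilon J(1-16\varepsilon).$$
Also $\varepsilon J(1-17\varepsilon)\ge(1+25\varepsilon)(1-17\varepsilon)L\ge L$. Hence (a) fails in this rung with probability at most $we^{-L}$. By (3), the total over rungs is at most $(24/\varepsilon)e^{-L}$.

(b) Let $\kappa=4e/\varepsilon^6$, and consider an arm with $\Delta_i\ge80uD$. The event $U_i>\mu_i+\varepsilon\Delta_i/2$ requires $q+1$ block means above that level. By Chebyshev's inequality and $q+1\ge\varepsilon^3J$, for large $n$ its probability is at most
$$\binom J{q+1}\Big(\frac{4D^2}{\varepsilon^3\Delta_i^2}\Big)^{q+1}\le\Big(\frac{\kappa D^2}{\Delta_i^2}\Big)^{q+1}\le u^{-q}\frac{\kappa D^2}{\Delta_i^2}.$$
Since $\sum_iD^2/\Delta_i^2\le k$, Markov's inequality bounds the failure probability of (b) in one rung by $\kappa u^{-q}/\varepsilon$.

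Now $q\ge\varepsilon^2L-1\ge5+\varepsilon^2L/2$, so $u^{-q}\le\ell^{-5/4}e^{-L}$ once $\ln u\ge2/\varepsilon^2$. The total over at most $\ell/\varepsilon$ rungs is then at most $e^{-L}$ for large $n$. □

**Why $\delta$ must be an input.** Suppose that an algorithm given only $B$ had error at most $Ke^{-B/(KH)}$ on all two-armed finite-variance instances, for a constant $K\geq1$. Let one arm always return 0, and let the other return $-1+(2/\pi)\,\mathrm{Bernoulli}(\pi')$, where $\pi=K'/B\le1/4$.

If $\pi'=\pi$, the random arm is best and $H\le8/\pi$. For a large constant $K'$, the error is at most $1/4$. By Markov's inequality, with probability at least $1/2$ the algorithm returns the random arm after seeing at most $4K'$ jumps.

If $\pi'=\pi^2$, the constant arm is best and $H\le32$. Comparing likelihoods, the same event has probability at least $\pi^{4K'}/2$. The error thus decays at most polynomially in $B$, a contradiction. □

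**Proof of Theorem 4.1.** Since $s=O(\ln\ln n+\ln(1/\delta))$, a large enough $K_p$ ensures $h\ge H$.

*Intervals.* Consider an arm of variance $v\le\sigma^2$, and let $r=p/2$. The variable $Z=(X-X')^2/2$ has mean $v$ and satisfies $\|Z-v\|_r\le3\sigma^2$. The von Bahr–Esseen inequality states that $\mathbb E|\sum_jY_j|^r\le2\sum_j\mathbb E|Y_j|^r$ for independent centered $Y_j$ and $1\le r\le2$. With Markov's inequality, it shows that an average of $t$ copies of $Z$ is within $24\sigma^2t^{2/p-1}$ of $v$ with probability at least $3/4$. Hence, except with probability $2e^{-s/8}$,
$$|\hat v-v|\le24\sigma^2t^{2/p-1},\qquad|\hat\mu-\mu|\le2\sqrt{v/t}.$$
Call such an interval *good*, and write $x=\sigma/\sqrt t$. A good interval has two properties.

- Since $\hat v\le25\sigma^2$, both endpoints are within $12x$ of $\mu$.
- Since $\sqrt v\le\sqrt{\hat v}+5\sigma t^{1/p-1/2}$, the distance from $\mu$ to the interval is at most $10\sigma t^{1/p-1}$. This is at most $D/10$ because $t\ge(10^4h/k)^\alpha$.

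Consider a trial that starts with arm 1 active. Call it *good* if arm 1's interval and the new interval in step 2 are good, fewer than $k/8$ intervals in step 1 are bad, and the leader's mean is at least $\mu_1-38x$. Given the past, Markov's inequality and (7) show that the trial is bad with probability at most $(2+2+16+6)e^{-s/8}=26e^{-s/8}$.

*A good trial keeps arm 1.* Here let $g=\Delta_{\lceil k/4\rceil}$, which is at least $D/2$ by (1). At least $\lfloor k/2\rfloor+1$ intervals have lower endpoint at least $\theta$, and at least $\max\{2,\lceil k/4\rceil\}$ of these are good. One of the good ones belongs to an arm with mean at most $\mu_1-g$. Therefore
$$\theta\le\mu_1-g+\min\{D/10,12x\},\qquad\mu_1-50x\le\lambda\le\mu_1+D/10.$$
It follows that $z\le\mu_1-g/2+D/10<\mu_1-D/10$. The upper endpoint of arm 1 is at least $\mu_1-D/10$, so arm 1 stays.

*A good trial with $g\ge110x$ ends the rung.* In this case $z-\theta\ge(g-62x)/2\ge24x$. More than $3k/8$ good intervals have lower endpoint at most $\theta$, and their upper endpoints are at most $\theta+24x\le z$.

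*Error and cost.* The condition $g\ge110x$ holds once $t\ge220^2h/k$, and $t_0\ge h/(k\ell)$. While all trials are good, a rung thus has at most $2+\log_2(220^2\ell)\le18\ell$ trials. There are at most $4\ell$ rungs. The probability that some trial is bad is at most $26\cdot72\,\ell^2e^{-s/8}\le\delta$.

If all trials are good, arm 1 is returned. A trial costs $O(kts)$, so by doubling a rung costs $O(sk(t_0+\sigma^2/g^2))$. By (2) with $\varepsilon=1/4$, the terms $k\sigma^2/g^2$ sum to $O(h)$. The rung sizes decrease geometrically from $n\le h$, and $\alpha<1$, so
$$\sum_{\text{rungs}}kt_0\le\sum_{\text{rungs}}\big(k+h/\ell+10^4h(k/h)^{1-\alpha}\big)=O_p(h).$$
The run uses $O_p(hs)$ samples, which is at most $B$ when $K'_p$ is large enough. □
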